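# Storage Capacity of Committee Machines: An Exact Threshold at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee machine is a majority vote of $K$ perceptrons. The number of random patterns it can store has been studied since the 1980s, but exact answers were confined to the convex case of a single perceptron. We determine the storage capacity for every fixed $K$, for both the tree and the fully connected architecture, on Gaussian inputs of growing dimension. The probability of storing all patterns jumps from one to zero at a critical load, which is given by a variational formula with unrestricted replica symmetry breaking. We first compute the free energy of a model with soft constraints. We then show that a few extra input coordinates turn every approximate solution into an exact one.

## 1 Introduction

Neural networks can fit random labels once they have enough weights. For a single perceptron the threshold is two patterns per weight (Cover, 1965; Gardner, 1988). The next simplest model is the committee machine, whose output is the majority of $K$ sign units. In the *fully connected* machine all units read the same input. In the *tree* machine they read disjoint parts of it.

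The solution set of a committee machine is not convex, and its capacity has remained open. Consider the tree with $K=3$. The counting argument of Mitchison and Durbin (1989) allows at most $5.42$ patterns per weight. The replica symmetric calculation predicts $4.025$, and one step of replica symmetry breaking lowers the prediction to about $3$ (Barkai et al., 1992; Engel et al., 1992). Stojnic (2023a,b) proved that the replica symmetric value is an upper bound and then lowered that bound. To our knowledge, even the existence of a limiting threshold was unknown.

| | Rigorous upper bounds | Exact threshold |
|---|---|---|
| Perceptron | Cover (1965) | Cover (1965) |
| Tree, fixed $K$ | Mitchison and Durbin (1989); Stojnic (2023a,b) | **This paper** |
| Fully connected, fixed $K$ | Mitchison and Durbin (1989) | **This paper** |

*Table 1: Results on the storage of random patterns by sign units.*

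We prove the following for both architectures and every $K$ (see Theorem 3.1).

- With any bounded Lipschitz loss on the preactivations, the free energy converges to an explicit variational formula.
- Below a critical load obtained from this formula, all patterns can be stored with high probability, without a single error.
- Above that load, with high probability they cannot.

## 2 Related Works

The closest rigorous results are those of Stojnic (2023a,b), who bounds the capacity of the tree machine from above by Gaussian comparison. The closest predictions are those of Barkai et al. (1992) and Engel et al. (1992). Our formula extends their calculations to any number of symmetry breaking steps, and we prove it in both directions.

**Wide committee machines.** Monasson and Zecchina (1995) and Xiong et al. (1997) use replicas to study sign units as $K\to\infty$. Infinitely wide trees with other activations are treated by Zavatone-Veth and Pehlevan (2021), Stojnic (2024) and Annesi et al. (2024). We keep $K$ fixed.

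**Perceptrons and projections.** Shcherbina and Tirozzi (2003) proved Gardner's formula in the convex case. For $K=1$, our soft-constraint formula is the one predicted by Györgyi and Reimann (1997). Our concern is $K>1$, and we claim no priority for that special case. Montanari and Zhou (2024) conjectured a Parisi formula for extremal projections of a Gaussian point cloud. Our fully connected free energy is a positive-temperature counterpart.

**Spin glass methods.** Our upper bound adapts the contact point argument of Mourrat (2021, 2023) for nonconvex Gaussian Hamiltonians. Our lower bound follows the scheme of Aizenman, Sims and Starr (2003). Both rely on Panchenko's ultrametricity and synchronization theorems. The entropy term is that of Crisanti and Sommers (1992), whose matrix version was studied by Ko (2019).

## 3 Storage Capacity at Fixed Width

### 3.1 Committee Machines on Random Patterns

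A network is a matrix $W=(w_1,\dots,w_K)\in\mathbb R^{d\times K}$. A pattern is a tuple $x=(x^1,\dots,x^K)$ of standard Gaussian vectors in $\mathbb R^d$, and its preactivation vector is $z(W,x)=(w_k\cdot x^k)_{k\le K}$.

**Fully connected machine.** Here $x^1=\dots=x^K$. Let $\mathbb S$ be the space of symmetric $K\times K$ matrices, and let $\Pi$ be the identity map on matrices.

**Tree machine.** Here the $x^k$ are independent. Let $\mathbb S$ be the space of diagonal matrices, and let $\Pi$ take the diagonal part of a matrix.

Fix a nonempty proper subset $\mathcal A\subset\{\pm1\}^K$, and let $\mathcal C\subset\mathbb R^K$ be the union of the open orthants whose signs lie in $\mathcal A$. Independent patterns $x_1,\dots,x_n$ are *storable* if some $W$ satisfies $z(W,x_i)\in\mathcal C$ for all $i$.

The committee machine corresponds to $\mathcal A=\{\tau:\sum_k\tau_k>0\}$. Random labels $y_i$ are absorbed by replacing $x_i$ with $y_ix_i$. The load is $n/(Kd)$.

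The *overlap* of two networks is
$$R(W,W')=\Pi(W^\top W')=\mathbb E_x\,z(W,x)z(W',x)^\top .$$
Let $\mu_d$ be the uniform probability measure on $\Omega_d=\{W:R(W,W)=I\}$, which is a Stiefel manifold or a product of spheres. For a potential $\phi:\mathbb R^K\to\mathbb R$, define
$$Z_\phi=\int\exp\Big(\sum_{i\le n}\phi(z(W,x_i))\Big)\,\mu_d(dW).$$

### 3.2 The Variational Formula

A *step path* $q$ takes the value $q_l\in\mathbb S$ on $[m_l,m_{l+1})$, where
$$0=m_0<\dots<m_{r+1}=1,\qquad 0\preceq q_0\preceq\dots\preceq q_r\preceq q_{r+1}:=I .$$
Let $\overline{\mathcal Q}$ be the set of step paths, over all $r\ge0$. Let $\mathcal Q$ consist of those with $q_r\prec I$.

Take independent $\xi_0\sim N(0,q_0)$ and $\xi_l\sim N(0,q_l-q_{l-1})$. The *energy* $V_\phi$ is defined by the recursion
$$f_{r+1}=\phi,\qquad f_{l-1}(z)=\frac1{m_l}\log\mathbb E\,e^{m_lf_l(z+\xi_l)},\qquad V_\phi(q)=\mathbb Ef_0(\xi_0).\tag{1}$$
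For $q\in\mathcal Q$, put $\Lambda_l=\sum_{j=l+1}^{r+1}m_j(q_j-q_{j-1})$. The *entropy* is
$$S(q)=\frac12\Big[\operatorname{tr}(\Lambda_0^{-1}q_0)+\sum_{l=1}^r\frac1{m_l}\log\frac{\det\Lambda_{l-1}}{\det\Lambda_l}+\log\det\Lambda_r\Big].$$
Neither functional changes when a redundant breakpoint is inserted. Set
$$P_\phi(a)=\inf_{q\in\mathcal Q}\{aV_\phi(q)+S(q)\}.$$

Let $\Sigma$ range over the positive definite matrices in $\mathbb S$ with unit diagonal. For the tree this forces $\Sigma=I$. Write $V_\Sigma$ for (1) with $e^{\phi(z)}=\mathbf 1\{\Sigma^{1/2}z\in\mathcal C\}$. For $q\in\mathcal Q$ we have $-C(1+|z|^2)\le f_r(z)<0$, so $V_\Sigma(q)\in(-\infty,0)$. The critical load is
$$\boxed{\ \alpha_*=\sup_{\Sigma}\ \sup_{L>0}\ \inf_{q\in\mathcal Q}\ \frac{S(q)+L}{K\,|V_\Sigma(q)|}\ }\tag{2}$$

### 3.3 Main Theorem

**Theorem 3.1.** *Fix $K$, $\mathcal A$ and either architecture. The following statements hold as $d\to\infty$.*

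1. *If $\phi$ is bounded and Lipschitz and $n/d\to a\in(0,\infty)$, then $d^{-1}\log Z_\phi\to P_\phi(a)$ in $L^1$.*
2. *If $n/(Kd)\to\alpha\in(0,\alpha_*)$, the patterns are storable with probability tending to one.*
3. *If $n/(Kd)\to\alpha\in(\alpha_*,\infty)$, the patterns are storable with probability tending to zero.*

Formula (2) is Gardner's criterion. It gives the load at which $\sup_\Sigma\inf_q\{\alpha KV_\Sigma(q)+S(q)\}$ becomes $-\infty$.

The theorem also covers trained output weights $v$. There are only finitely many sets $\mathcal A=\{\tau:v\cdot\tau>0\}$, and the threshold is the largest of their values of $\alpha_*$.

**Remark 1 (Comparison against replica calculations).** For the tree, every family of paths gives an upper bound. Take $q\equiv(1-\varepsilon)I$ with $\varepsilon\to0$. Then $2\varepsilon S\to K$, and Fatou's lemma gives $\liminf2\varepsilon|V_I|\ge\mathbb E\operatorname{dist}(\xi,\mathcal C)^2$ for $\xi\sim N(0,I)$. Hence $\alpha_*\le1/\mathbb E\operatorname{dist}(\xi,\mathcal C)^2$. This is the bound of Stojnic (2023a), equal to $2$ for $K=1$ and $4.025$ for $K=3$.

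Paths with $r=1$ show that the one-step prediction is also an upper bound, although we have not certified its numerical value. The bounds become exact when $r$ is unrestricted.

## 4 Challenges in Proving Theorem 3.1

Statement One follows from two inequalities, both under its hypotheses.

**Theorem 4.1 (Upper bound).** $\limsup d^{-1}\mathbb E\log Z_\phi\le P_\phi(a)$.

The usual interpolation bound for spin glasses needs a convexity that this model lacks. We instead add external fields and maximize the gap between the free energy and an affine function determined by a trial path $q$. At a maximizer, the true overlap path dominates $q$. One more pattern then contributes at most $V_\phi(q)$, up to a small error. This forces the maximizer to have no patterns, where the gap can be computed.

**Theorem 4.2 (Lower bound).** $\liminf d^{-1}\mathbb E\log Z_\phi\ge P_\phi(a)$.

Adding an input coordinate perturbs every pattern, so the standard cavity computation involves further order parameters. We avoid them by removing a coordinate. By rotational invariance, this amounts to adding one fresh pattern whose preactivations must vanish. The energy of that pattern is exactly $-S(q)$.

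**Theorem 4.3 (Repair).** *Fix $a>0$ and $\theta\in(0,1)$. There is $c>0$ such that, with probability tending to one, $n\le ad$ independent standard Gaussian vectors $x_i\in\mathbb R^d$ have the following property. Suppose that $\tau\in\{\pm1\}^n$ and a unit vector $w$ supported on the first $\lfloor\theta d\rfloor$ coordinates satisfy*
$$\sum_i(\tau_i\,w\cdot x_i)_-^2\le cd .$$
*Then some unit vector $w'\in\mathbb R^d$ satisfies $\tau_i\,w'\cdot x_i\ge c$ for every $i$.*

A free energy cannot detect $o(d)$ errors, nor a solution set of negligible volume. Theorem 4.3 removes both obstacles. It is uniform in $\tau$, so it applies to hidden representations chosen after seeing the data.

## 5 Conclusions and Discussions

Committee machines of every fixed width have a sharp storage threshold, given by (2). We have not evaluated this infinite-dimensional formula numerically, or determined how many symmetry breaking steps it needs. The proof uses Gaussian inputs and hidden units without biases. It gives no efficient algorithm for finding the solutions.

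# Appendix

## A Detailed Proofs

Constants $C$ do not depend on $d$. We write $\mathbb S_+$ for the positive semidefinite matrices in $\mathbb S$, and $Y\cdot W=\operatorname{tr}(Y^\top W)$.

### A.1 The Enriched Model

Replacing $\phi$ by $\phi'$ changes each side of Statement One by at most $(a+o(1))\|\phi-\phi'\|_\infty$. By mollification, we may therefore assume that $\phi$ is smooth with bounded derivatives.

The Efron–Stein inequality gives $\operatorname{Var}\log Z_\phi\le Cd$, so Theorems 4.1 and 4.2 imply Statement One. Replacing $n$ by a Poisson variable of mean $ad$ changes $\mathbb E\log Z_\phi$ by $o(d)$.

Fix $r\ge0$ and $m_l=l/(r+1)$. Let $(v_\gamma)_{\gamma\in\mathbb N^r}$ be the Ruelle cascade with these parameters (Claim B.1). Write $\gamma|l$ for the ancestor of $\gamma$ at depth $l$, and $\gamma\wedge\gamma'$ for the depth of the last common ancestor. Two configurations $(W,\gamma)$ and $(W',\gamma')$ have extended overlap
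$$\hat R=\operatorname{diag}\Big(R(W,W'),\ \frac{\gamma\wedge\gamma'+1}{r+1}\Big).$$
This is the matrix of inner products between two orthonormal $(K+1)$-tuples in a Hilbert space.

Enumerate as $c_1,c_2,\dots$ the polynomials $\prod_{i\le k}b_i^\top\hat R^{\circ p}b_i$. Here $k,p\ge1$, $b_i\in\mathbb Q^{K+1}$, and $\circ p$ is the entrywise power. Multiply each by a positive constant so that it is bounded by one and 1-Lipschitz on the operator norm unit ball.

Each $c_j$ is a polynomial in the last entry of $\hat R$, with coefficients that are positive semidefinite kernels in $(W,W')$. So there are independent centered Gaussian fields $\Xi_j(W,\gamma)$ with covariances $c_j(\hat R)$, each a sum of independent fields attached to the nodes $\gamma|0,\dots,\gamma|r$.

Attach also an independent standard Gaussian $d\times K$ matrix $g$ to each node. For $h\in\mathbb S_+^{r+1}$, let $Y_\gamma=\sum_{l=0}^rg_{\gamma|l}h_l^{1/2}$. Put $s=d^{2/5}$ and $\delta=d^{-1/10}$. With $N\sim\operatorname{Poisson}(t)$ and a bounded sequence $u$, define
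$$H(W,\gamma)=\sum_{i\le N}\phi(z(W,x_i))+\sqrt d\,Y_\gamma\cdot W-\frac d2\sum_l\operatorname{tr}h_l+s\sum_j2^{-j}u_j\Xi_j(W,\gamma),$$
$$A_d(t,h,u)=\mathbb E\log\sum_\gamma v_\gamma\int e^{H(W,\gamma)}\mu_d(dW).$$
Brackets $\langle\cdot\rangle$ denote averages over independent samples from the associated Gibbs measure.

Jensen's inequality and Gaussian integration by parts give
$$0\le A_d(t,h,u)-A_d(t,h,0)\le\|u\|_\infty^2s^2,\qquad|\partial_{u_j}A_d|\le2|u_j|4^{-j}s^2.\tag{3}$$
For a fresh pattern $x'$, differentiating the Poisson law gives
$$\partial_tA_d=\mathbb E\log\langle e^{\phi(z(W,x'))}\rangle.\tag{4}$$
By Gaussian integration by parts, the one-sided derivative of $A_d$ in $h_l$ along $B\in\mathbb S_+$ is
$$-\tfrac d2\,\mathbb E\langle\operatorname{tr}(BR)\mathbf 1\{\gamma\wedge\gamma'\ge l\}\rangle.\tag{5}$$

Finally, let
$$\Delta_j=A_d(t,h,u+\delta e_j)+A_d(t,h,u-\delta e_j)-2A_d(t,h,u),$$
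which is nonnegative by convexity. Call a sequence $(t_d,h_d,u_d)$ *regular* if $t_d/d$ and $h_d$ are bounded, $u_d\in[1,2]^{\mathbb N}$, and $\Delta_j=o(\delta s^2)$ for every $j$. Claim B.5 describes the Gibbs measure along regular sequences.

### A.2 Proof of Theorem 4.1

Fix $q\in\mathcal Q$ and $\eta>0$. Both $S$ and $V_\phi$ are continuous in the breakpoints, so we may take these to be rational. After inserting redundant breakpoints, we have $m_l=l/(r+1)$ with $r$ as large as we wish.

Put $Q_l=\int_{m_l}^1q$. On $[0,ad]\times\mathbb S_+^{r+1}\times[1,2]^{\mathbb N}$, with the product topology, consider the continuous function
$$G_d=A_d(t,h,u)+\frac d2\sum_l\operatorname{tr}(h_lQ_l)-t\,(V_\phi(q)+\eta)-16s^2\sum_j4^{-j}\big(u_j-\tfrac32\big)^2 .$$
Let $u^\circ\equiv3/2$.

*Existence of a maximizer.* The function $g\mapsto\sup_{W\in\Omega_d}\sqrt d\,(gh_l^{1/2})\cdot W$ is $\sqrt{d\operatorname{tr}h_l}$-Lipschitz and has mean at most $d\sqrt{K\operatorname{tr}h_l}$. Claim B.1(a), Gaussian concentration and (3) give
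$$\frac{A_d}d\le C+\sum_l\Big(\sqrt{K\operatorname{tr}h_l}-\frac{1-m_l}2\operatorname{tr}h_l\Big).$$
We have $Q_l\preceq(1-m_l)q_r$ and $q_r\prec I$. Hence $G_d/d\to-\infty$ as $|h|\to\infty$, uniformly in $d,t,u$. Also $G_d(0,0,u^\circ)\ge0$. Thus $G_d$ has a maximizer $(t_d,h_d,u_d)$, and $h_d$ is bounded uniformly in $d$.

*Regularity of the maximizers.* By (3), the derivative of the penalty dominates $\partial_{u_j}A_d$ whenever $|u_j-3/2|>1/8$. Every coordinate of $u_d$ is therefore within $1/8$ of $3/2$. Comparing $u_d$ with $u_d\pm\delta e_j$ gives $\Delta_j\le32\delta^2s^2$ for large $d$. So the sequence is regular.

*The maximizer has $t_d=0$ for large $d$.* Suppose that $t_d>0$ along a subsequence. Optimality in $t$ and in $h_l$, with (4) and (5), gives
$$\mathbb E\log\langle e^{\phi(z(W,x'))}\rangle\ge V_\phi(q)+\eta,\qquad\mathbb E\langle R\,\mathbf 1\{\gamma\wedge\gamma'\ge l\}\rangle\succeq Q_l .$$
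The second expectation lies in $\mathbb S$ because the two samples are exchangeable. Claim B.5 now yields a nondecreasing path $q^*$ with
$$V_\phi(q^*)\ge V_\phi(q)+\eta,\qquad\int_{m_l}^1q^*\succeq Q_l\quad\text{for all }l.$$

Let $\bar q$ be the average of $q^*$ on each interval $[m_l,m_{l+1})$. Claim B.2(b) gives $V_\phi(\bar q)\le V_\phi(q)$. Since $q^*$ is monotone and lies between $0$ and $I$, we have $\int\|q^*-\bar q\|\le K/(r+1)$. Claim B.2(a) then gives
$$V_\phi(q^*)\le V_\phi(q)+\frac{K\|\nabla\phi\|_\infty^2}{r+1}.$$
This is a contradiction if $r$ was chosen large enough.

*Conclusion.* By (3) and Claim B.3(b),
$$A_d(ad,0,0)-ad(V_\phi(q)+\eta)\le G_d(ad,0,u^\circ)\le G_d(0,h_d,u_d)\le dS(q)+o(d).$$
Divide by $d$, let $d\to\infty$ and $\eta\to0$, and optimize over $q$. ∎

### A.3 Proof of Theorem 4.2

Take $r=0$ and $h=0$, and omit $h$ from the notation. Put $t=a(d-1)$ and
$$I_d(u)=A_d(ad,u)-A_{d-1}(t,u).$$
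Brackets refer to the system defining $A_d(t,u)$.

*Adding patterns.* With $N'\sim\operatorname{Poisson}(a)$ fresh patterns,
$$A_d(ad,u)-A_d(t,u)=\mathbb E\log\Big\langle\exp\sum_{i\le N'}\phi(z(W,x_i'))\Big\rangle.\tag{6}$$

*Removing a coordinate.* Let $\omega\in\mathbb R^K$ be the last row of $W\sim\mu_d$, and put $T=\Pi(\omega\omega^\top)$. The other rows form the matrix $\widetilde W(I-T)^{1/2}$, where $\widetilde W\sim\mu_{d-1}$ is independent of $\omega$. Two networks with the same $\omega$ have overlap
$$R=(I-T)^{1/2}\widetilde R\,(I-T)^{1/2}+T .$$
Thus $\|R-\widetilde R\|\le3|\omega|^2$, and both self-overlaps equal $I$.

For fixed $\omega$, we compare this slice with the system in dimension $d-1$ by Gaussian interpolation. The self-overlap terms cancel for each pattern, which therefore contributes at most $\frac12\|\nabla\phi\|_\infty^2\sup\|R-\widetilde R\|$. The covariances of the two perturbation fields differ by at most $Cs^2|\omega|^2+C(d^{4/5}-(d-1)^{4/5})$. Hence, uniformly in $\omega$ and $u\in[1,2]^{\mathbb N}$,
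$$\mathbb E\log\int e^{H(\widetilde W,\omega)}\mu_{d-1}(d\widetilde W)\ge A_{d-1}(t,u)-Cd|\omega|^2-o(1).\tag{7}$$

Fix $\varepsilon\in(0,1)$, and add a fresh pattern $x'$ with potential
$$\psi_\varepsilon(z)=-\frac{|z|^2}{2\varepsilon}-\frac K2\log\varepsilon .$$
The measure $\mu_d$ and the law of $H$ are invariant under a common rotation of the columns. For the tree, they are invariant under separate rotations. Conditionally on $x'$, we may thus assume that $z(W,x')=(|x'^k|\,\omega_k)_k$.

Let $\zeta=\int e^{\psi_\varepsilon(z(W,x'))}d\mu_d$, and let $\nu$ be the law of $\omega$ tilted by $e^{\psi_\varepsilon}/\zeta$. Since $\sqrt d\,\omega$ converges in law to $N(0,I)$ and $|x'^k|/\sqrt d\to1$,
$$\log\zeta\to-\frac K2\log(1+\varepsilon),\qquad\int d\,|\omega|^2\,\nu(d\omega)\to\frac{K\varepsilon}{1+\varepsilon}$$
in probability.

Both limits also hold in mean. The first variable is bounded in $L^2$ by Jensen's inequality. The second is at most $K$, because the tilt decreases with $|\omega|$ in the fully connected case and factors into decreasing functions of the independent $|\omega_k|$ in the tree.

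Jensen's inequality with respect to $\nu$, followed by (7), gives
$$A_d(t,u)+\mathbb E\log\langle e^{\psi_\varepsilon(z(W,x'))}\rangle\ge A_{d-1}(t,u)-\frac K2\log(1+\varepsilon)-C\varepsilon-o(1),\tag{8}$$
where $C$ does not depend on $\varepsilon$. In particular, (6) and (8) show that $I_d(u)\ge-C_\varepsilon$.

*Choosing the perturbation.* Let $u$ be uniform on $[1,2]^{\mathbb N}$. By (3),
$$\int_1^2\Delta_j\,du_j\le2\delta^2\sup|\partial_{u_j}A_d|\le C4^{-j}\delta^2s^2 .$$
So the set $U_d=\{u:\sum_j\Delta_j\le\delta^{3/2}s^2\}$ has probability tending to one, and any choice of $u_d\in U_d$ gives a regular sequence.

Apply Claim B.5 to (6) and (8), using dominated convergence over $N'$ and Claim B.3(a). Every subsequence has a further subsequence along which
$$\liminf_dI_d(u_d)\ge\lim_i\Big[aV_\phi(q^{(i)})+S\Big(\frac{q^{(i)}}{1+\varepsilon}\Big)\Big]-C\varepsilon\ge P_\phi(a)-C'\varepsilon .$$
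The last step uses $q^{(i)}/(1+\varepsilon)\in\mathcal Q$ and Claim B.2(a).

Hence $\liminf_d\inf_{U_d}I_d\ge P_\phi(a)-C'\varepsilon$. Since $I_d\ge-C_\varepsilon$, the same bound holds for $\liminf_d\mathbb E_uI_d$. The increments telescope, so it also holds for $\liminf_d d^{-1}\mathbb E_uA_d(ad,u)$. Now use (3) and let $\varepsilon\to0$. ∎

### A.4 Proof of Theorem 4.3

The argument uses the link between invertible submatrices and delocalization from Rudelson and Vershynin (2016).

Fix $\theta<\theta_1<\theta_2<1$, and let $X$ have rows $x_i$. With probability tending to one, $\|X\|\le C\sqrt d$. By Claim B.6 and a union bound over at most $2^n$ sets of rows, there is $b>0$ for which the following also hold with probability tending to one.

- (i) $|X^\top v|\ge b\sqrt d\,|v|$ for every $v$ with at most $\theta_2d$ nonzero entries.
- (ii) $\sum_{i\in J}(w\cdot x_i)^2\ge b^2d$ for every $J$ of size $\lceil\theta_1d\rceil$ and every unit $w$ supported on the first $\lfloor\theta d\rfloor$ coordinates.

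Let $\tau,w$ be as in the theorem, put $\rho_i=\tau_i\,w\cdot x_i$, and suppose that no $w'$ has margin $c$. By the minimax theorem, some probability vector $\lambda$ satisfies $|\sum_i\lambda_i\tau_ix_i|<c$. The unit vector $v_i=\tau_i\lambda_i/|\lambda|$ then satisfies $|X^\top v|\le c\sqrt{ad}$.

Choose $b'>0$ so that $b(1-b'\sqrt a)-Cb'\sqrt a\ge b/2$. The entries of $v$ of absolute value below $b'/\sqrt d$ have total Euclidean norm at most $b'\sqrt a$. If there were at most $\theta_2d$ other entries, (i) would give $|X^\top v|\ge b\sqrt d/2$, which is false for small $c$. So more than $\theta_2d$ indices have $|v_i|\ge b'/\sqrt d$.

By (ii), fewer than $\theta_1d$ indices have $|\rho_i|<b$. Therefore
$$(\theta_2-\theta_1)bb'\sqrt d\le\sum_i|v_i||\rho_i|=w\cdot X^\top v+2\sum_i|v_i|(\rho_i)_-\le c\sqrt{ad}+2\sqrt{cd}.$$
This is a contradiction for small $c$. ∎

### A.5 Proof of Statement Two

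Define the bounded Lipschitz potentials
$$\phi_{\Sigma,\beta}(z)=-\beta\min\{\operatorname{dist}(\Sigma^{1/2}z,\mathcal C)^2,\ \beta\}.$$
For $q\in\mathcal Q$, the last Gaussian in (1) is nondegenerate, and $\partial\mathcal C$ is a null set. Monotone convergence gives
$$V_{\phi_{\Sigma,\beta}}(q)\downarrow V_\Sigma(q)\quad\text{as }\beta\to\infty.\tag{9}$$

Choose $\alpha<\alpha'<\alpha_*$. By (2) and (9), there are $\Sigma$ and $L$ with $P_{\phi_{\Sigma,\beta}}(\alpha'K)\ge-L$ for all $\beta$. Let $\theta=\alpha/\alpha'$, and consider the Gibbs measure for $\phi_{\Sigma,\beta}$ on the first $d'=\lfloor\theta d\rfloor$ coordinates. Put $D_i=\operatorname{dist}(\Sigma^{1/2}z(W,x_i),\mathcal C)^2$.

Nonnegativity of relative entropy and Statement One give
$$\beta\,\mathbb E\Big\langle\sum_i\min\{D_i,\beta\}\Big\rangle\le-\mathbb E\log Z_{\phi_{\Sigma,\beta}}\le(L+o(1))d'.$$
On $\{D_i>\beta\}$, the potential of pattern $i$ takes its smallest value. On this event the Gibbs measure is therefore dominated by the Gibbs measure without pattern $i$, which is independent of $x_i$. Hence
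$$\mathbb E\langle D_i\mathbf 1\{D_i>\beta\}\rangle\le\mathbb E[D\mathbf 1\{D>\beta\}],$$
where $D=\operatorname{dist}(\Sigma^{1/2}\xi,\mathcal C)^2$ and $\xi\sim N(0,I)$. Letting $d\to\infty$ and then $\beta\to\infty$ shows that $\mathbb E\min_W\sum_iD_i=o(d)$.

Take a minimizer $W$. The network $W\Sigma^{1/2}$ has unit columns $\bar w_k$ and preactivations $\Sigma^{1/2}z(W,x_i)$. Let $\tau_i\in\mathcal A$ label the nearest allowed orthant, so that $D_i=\sum_k(\tau_{ik}\,\bar w_k\cdot x_i^k)_-^2$. With probability tending to one, Theorem 4.3 applies to all $K$ units. It produces a network whose sign vector on $x_i$ is $\tau_i$ for every $i$. ∎

### A.6 Proof of Statement Three

Suppose that the patterns are storable with probability at least $p>0$ along a subsequence. Choose $\alpha_*<\alpha'<\alpha$, and extend the patterns by fresh coordinates to dimension $d'=\lfloor d\alpha/\alpha'\rfloor$.

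Apply Theorem 4.3 with $\theta\in(\alpha'/\alpha,1)$. With probability at least $p/2$, there is a solution $W^\circ$ with unit columns and all preactivations at least $c$ in absolute value, and $|x_i^k|\le2\sqrt{d'}$ for all $i,k$.

*Volume of the solutions.* Every matrix $\sqrt{d'}\,W^\circ+(g_1,\dots,g_K)$ with $|g_k\cdot x_i^k|<c\sqrt{d'}$ for all $i,k$ is a solution. By Šidák's inequality, this symmetric set of matrices $g$ has standard Gaussian measure at least $\mathbb P(|N(0,1)|<c/2)^{nK}$. Translating a symmetric set by $y$ multiplies its Gaussian measure by at least $e^{-|y|^2/2}$. So the solutions have measure at least $2e^{-Ld'}$ for a constant $L>0$.

*Fixing the Gram matrix.* After its columns are normalized, a standard Gaussian matrix has the form $W\Sigma^{1/2}$, with $W\sim\mu_{d'}$ independent of $\Sigma$. By Claim B.6 and the Gaussian norm tail, there is $b>0$ such that $\mathbb P(\Sigma\not\succeq bI)\le e^{-Ld'}$.

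Let $\mathcal K$ be the compact set of admissible $\Sigma\succeq bI$. Since $\phi_{\Sigma,\beta}$ vanishes on satisfied constraints, for every $\beta$ we get
$$\mathbb P\Big(\sup_{\Sigma\in\mathcal K}Z_{\phi_{\Sigma,\beta}}\ge e^{-Ld'}\Big)\ge p/2 .$$

With probability tending to one, $\sup_W\sum_i|z(W,x_i)|\le Cd'$, by the operator norm bound for Gaussian matrices. On that event $d'^{-1}\log Z_{\phi_{\Sigma,\beta}}$ is $C_\beta$-Lipschitz in $\Sigma^{1/2}$. The convergence in Statement One is therefore uniform over $\mathcal K$ in probability, with a continuous limit.

It follows that the sets $\{\Sigma\in\mathcal K:P_{\phi_{\Sigma,\beta}}(\alpha'K)\ge-L\}$ are nonempty and compact. They decrease with $\beta$, so they have a common point $\Sigma$. By (9), $\alpha'KV_\Sigma(q)+S(q)\ge-L$ for every $q\in\mathcal Q$. This gives $\alpha'\le\alpha_*$, a contradiction. ∎

## B Technical Lemmas

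We first recall the invariance properties of Ruelle cascades (Panchenko, 2013, Chapters 2 and 4).

**Claim B.1 (Cascades).** *Let $\bar v_\gamma$ be the unnormalized cascade weights with parameters $m_1<\dots<m_r$, and let $v_\gamma=\bar v_\gamma/\sum\bar v$. Attach independent random elements to the nodes, identically distributed at each depth and independent of the weights. Let $X_\gamma$ be a fixed function $X_r$ of the elements on the path to $\gamma$. Define $X_{l-1}=m_l^{-1}\log\mathbb E_le^{m_lX_l}$, where $\mathbb E_l$ averages the element at depth $l$. Assume these are finite and $X_0$ is integrable.*

*(a) Given the root element, $\sum\bar v_\gamma e^{X_\gamma}$ has the law of $e^{X_0}\sum\bar v_\gamma$. Also $\mathbb E|\log\sum\bar v_\gamma|<\infty$. Hence $\mathbb E\log\sum v_\gamma e^{X_\gamma}=\mathbb EX_0$.*

*(b) Two leaves sampled with weights proportional to $v_\gamma e^{X_\gamma}$ satisfy $\mathbb P(\gamma\wedge\gamma'=l)=m_{l+1}-m_l$.*

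The next claim shows that larger overlaps lower the energy. Its proof is the standard derivative computation for the Parisi recursion.

**Claim B.2 (Monotonicity).** *Let $\phi$ be bounded and smooth with bounded derivatives. Let $q,q'\in\overline{\mathcal Q}$ have common breakpoints.*

*(a) $|V_\phi(q)-V_\phi(q')|\le\frac12\|\nabla\phi\|_\infty^2\int\|q-q'\|$. Thus $V_\phi$ extends continuously to all nondecreasing paths.*

*(b) If $\int_{m_l}^1q'\succeq\int_{m_l}^1q$ for all $l$, then $V_\phi(q')\le V_\phi(q)$.*

*Proof.* Let $Z_0=\xi_0$ and $Z_l=Z_{l-1}+\xi_l$, where the law of $\xi_l$ is tilted by $\exp(m_lf_l(Z_l)-m_lf_{l-1}(Z_{l-1}))$. Differentiating (1) shows that $\nabla f_l(Z_l)$ is a martingale. So the matrices $M_l=\mathbb E\,\nabla f_l\nabla f_l^\top(Z_l)$ increase with $l$, and $\operatorname{tr}M_l\le\|\nabla\phi\|_\infty^2$.

Put $N_l=\mathbb E\nabla^2f_l(Z_l)$. Differentiating (1) twice gives $N_l+m_{l+1}M_l=N_{l+1}+m_{l+1}M_{l+1}$. By Gaussian interpolation, the derivative of $V_\phi$ in the covariance of $\xi_l$ is $\frac12(N_l+m_lM_l)$. Its derivative along the segment from $q$ to $q'$ is therefore
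$$-\frac12\sum_{l=0}^r(m_{l+1}-m_l)\operatorname{tr}\big(M_l(q_l'-q_l)\big)=-\frac12\sum_{l=0}^r\operatorname{tr}\Big((M_l-M_{l-1})\int_{m_l}^1(q'-q)\Big),$$
with $M_{-1}=0$. The left side gives (a), and the right side gives (b). ∎

The entropy enters the two bounds through two Gaussian computations.

**Claim B.3 (Entropy).**

*(a) For $q\in\overline{\mathcal Q}$, we have $-V_{\psi_\varepsilon}(q)=S(q/(1+\varepsilon))+\frac K2\log(1+\varepsilon)$.*

*(b) Let $q\in\mathcal Q$ have the same breakpoints as the cascade, and let $Q_l=\int_{m_l}^1q$. Uniformly for bounded $h$,*
$$d^{-1}A_d(0,h,0)+\tfrac12\sum_l\operatorname{tr}(h_lQ_l)\le S(q)+o(1).$$

*Proof.* If $\xi\sim N(0,E)$ and both $B$ and $B\mp mE$ are positive definite, then
$$\frac1m\log\mathbb E\,e^{\pm\frac m2(z+\xi)^\top B^{-1}(z+\xi)}=\pm\frac12z^\top(B\mp mE)^{-1}z+\frac1{2m}\log\frac{\det B}{\det(B\mp mE)}.\tag{10}$$

(a) Iterate (10) with the lower signs, starting from $B=\varepsilon I$. This shows that $-V_{\psi_\varepsilon}(q)$ is the expression for $S(q)$ with each $\Lambda_l$ replaced by $\Lambda_l+\varepsilon I$. The corresponding matrices for the path $q/(1+\varepsilon)$ are $(\Lambda_l+\varepsilon I)/(1+\varepsilon)$, which gives the identity.

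(b) Write a standard Gaussian $d\times K$ matrix as $\Gamma=\sqrt d\,WO$, where $O=(\Pi(\Gamma^\top\Gamma)/d)^{1/2}$ is independent of $W\sim\mu_d$. The event $\|O^2-I\|\le d^{-1/4}$ has probability tending to one. By symmetry, the mean of $O$ given this event is $\kappa I$, with $\kappa\to1$.

Restrict to this event and apply Jensen's inequality in $O$. For every $Y$ and bounded positive definite $B\in\mathbb S$, we obtain
$$\begin{aligned}\log\int e^{\sqrt d\,Y\cdot W}d\mu_d&\le\log\mathbb E\exp\Big(\frac{Y\cdot\Gamma}\kappa-\frac12\operatorname{tr}\big((B-I)(\Gamma^\top\Gamma-dI)\big)\Big)+o(d)\\&=\frac{\operatorname{tr}(YB^{-1}Y^\top)}{2\kappa^2}+\frac d2(\operatorname{tr}B-K-\log\det B)+o(d).\end{aligned}$$

Put $h_l'=h_l/\kappa^2$. Choose $B_0=\Lambda_0^{-1}$, $B_l=B_{l-1}+m_lh_l'$ and $B=B_r$. Apply Claim B.1(a), and apply (10) to each of the $d$ rows of $Y_\gamma$. Up to $o(1)$, twice the left side of (b) is at most
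$$\operatorname{tr}(\Lambda_0h_0')+\sum_{l=1}^r\frac1{m_l}\log\frac{\det B_l}{\det B_{l-1}}+\operatorname{tr}B_r-K-\log\det B_r-\sum_{l=0}^r\operatorname{tr}\big(h_l'(I-Q_l)\big).\tag{11}$$

Summation by parts gives $I-Q_l=\Lambda_l+m_lq_l$, so the terms in $h_0'$ cancel. For $l\ge1$, this matrix also equals $\Lambda_{l-1}+m_lq_{l-1}$. Hence
$$\operatorname{tr}\big(h_l'(I-Q_l)\big)=\frac{\operatorname{tr}(B_l\Lambda_l-B_{l-1}\Lambda_{l-1})}{m_l}+\operatorname{tr}(B_lq_l-B_{l-1}q_{l-1}).$$
Let $J_l=\operatorname{tr}(B_l\Lambda_l)-\log\det(B_l\Lambda_l)-K$. Then $J_l\ge0$ and $J_0=0$. Substituting, (11) equals
$$2S(q)+J_r-\sum_{l=1}^r\frac{J_l-J_{l-1}}{m_l}=2S(q)-\sum_{l=1}^r\Big(\frac1{m_l}-\frac1{m_{l+1}}\Big)J_l\le2S(q).\qquad∎$$

The next statement combines Panchenko's synchronization theorem (2018a, Theorem 3; see also 2018b) with ultrametricity and approximation by cascades (2013, Chapter 2).

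**Claim B.4 (Panchenko).** *Let $(\hat R_{ii'})$ be a limit in law of overlap arrays of samples from random measures on orthonormal $(K+1)$-tuples. Suppose that for all $j,k$ and every continuous function $f$ of the overlaps of the first $k$ samples,*
$$k\,\mathbb Efc_j(\hat R_{1,k+1})=\mathbb Ef\ \mathbb Ec_j(\hat R_{12})+\sum_{i=2}^k\mathbb Efc_j(\hat R_{1i}).\tag{12}$$
*Then $\hat R_{12}$ has the law of $\hat q(U)$, where $U$ is uniform on $[0,1)$ and $\hat q$ is a nondecreasing path of positive semidefinite matrices. Moreover, there are step discretizations of $\hat q$, converging in $L^1$, whose cascade arrays converge in law to $(\hat R_{ii'})$.*

Here the *cascade array* of a step path $q$ has diagonal blocks $I$ and off-diagonal blocks $q_{\gamma^i\wedge\gamma^{i'}}$. The leaves $\gamma^i$ are sampled from the cascade whose parameters are the breakpoints of $q$.

**Claim B.5 (Regular sequences).** *Every regular sequence has a subsequence with the following property. There are paths $q^{(i)}\in\overline{\mathcal Q}$, converging in $L^1$ to a nondecreasing path $q^*$, such that:*

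*(a) $\mathbb E\langle R\,\mathbf 1\{\gamma\wedge\gamma'\ge l\}\rangle\to\int_{m_l}^1q^*$ for all $l$.*

*(b) For every continuous $\psi$ with $-C(1+|z|^2)\le\psi(z)\le C$, and any fixed number $k$ of fresh patterns,*
$$\mathbb E\log\Big\langle\exp\sum_{j\le k}\psi(z(W,x_j'))\Big\rangle\to k\lim_iV_\psi(q^{(i)}).$$

*Proof.* Let $F(u)$ be the logarithm of the partition function, so that $A_d=\mathbb EF$.

*Concentration.* Attach the patterns to the root. By Claim B.1(a), $\mathbb E|F-X_0|\le C$. The variable $X_0$ is a 1-Lipschitz function of the root Hamiltonian in the supremum norm. The Gaussian part of that Hamiltonian has variance at most $Cd$, and one extra pattern changes it by at most $\|\phi\|_\infty$. The Gaussian and Poisson Poincaré inequalities give $\operatorname{Var}X_0\le Cd$. Thus $\mathbb E|F-\mathbb EF|\le C\sqrt d$.

*The identities (12).* Fix $j$ and put
$$\Theta=\delta s2^{-j}\Xi_j-\tfrac12\mathbb E[F(u+\delta e_j)-F(u-\delta e_j)].$$
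Each of $\log\langle e^{\pm\Theta}\rangle$ differs from $F(u\pm\delta e_j)-F(u)$ by a constant, and has mean $\Delta_j/2$. Therefore
$$\mathbb E\langle|\Theta|\rangle\le\log2+\mathbb E\max_\pm\log\langle e^{\pm\Theta}\rangle\le\Delta_j/2+C\sqrt d=o(\delta s^2).$$
It follows that $\mathbb E\langle f\,\Xi_j\rangle-\mathbb E\langle f\rangle\mathbb E\langle\Xi_j\rangle=o(s)$, where $\Xi_j$ is evaluated at the first sample. Gaussian integration by parts gives
$$\mathbb E\langle f\,\Xi_j\rangle=s2^{-j}u_j\,\mathbb E\Big\langle f\Big(\sum_{i=1}^kc_j(\hat R_{1i})-kc_j(\hat R_{1,k+1})\Big)\Big\rangle .$$
Use this also with $f=1$, and recall that $\hat R_{11}=I$ and $u_j\ge1$. We find that every subsequential limit of the overlap array satisfies (12).

*Part (a).* Claim B.4 gives a path $\hat q=\operatorname{diag}(q^*,\rho^*)$, where $q^*$ takes values in $\mathbb S$ between $0$ and $I$. By Claim B.1(b), the nondecreasing function $\rho^*$ equals $(l+1)/(r+1)$ almost everywhere on $[m_l,m_{l+1})$. This proves (a).

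*Part (b).* Let $q^{(i)}$ be the upper left blocks of the discretizations in Claim B.4. Let $\chi_d$ be the Gibbs average in (b), which is bounded above. Averaging over the fresh patterns shows that $\mathbb E\chi_d^p$ is the expectation of a fixed continuous function of the overlaps of $p$ samples.

The same function, applied to the cascade array of $q^{(i)}$, gives the $p$th moment of
$$\chi^{(i)}=\sum_\gamma v_\gamma\prod_{j\le k}\exp f_r\big(\xi^j_{\gamma|0}+\dots+\xi^j_{\gamma|r}\big).$$
In this display the depth $r$, the cascade, and $f_r$ are those of $q^{(i)}$ and $\psi$, and the $\xi^j_{\gamma|l}$ are independent copies of $\xi_l$ in (1).

Thus $\chi_d$ and $\chi^{(i)}$ have the same limit in law. Their logarithms are bounded in $L^2$ by Jensen's inequality, so their expected logarithms have the same limit. By Claim B.1(a), $\mathbb E\log\chi^{(i)}=kV_\psi(q^{(i)})$. ∎

The last claim is the lower tail of the smallest singular value (Halko et al., 2011, Proposition A.3).

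**Claim B.6.** *For a standard Gaussian $N\times M$ matrix with $N\ge M\ge2$, and any $y>0$,*
$$\mathbb P(\sigma_{\min}\le y)\le\Big(\frac{ey\sqrt N}{N-M+1}\Big)^{N-M+1}.$$
*In particular, if $N\le d$, $N-M+1\ge\varepsilon d$ and $eb<\varepsilon$, then $\mathbb P(\sigma_{\min}\le b\sqrt d)\le(eb/\varepsilon)^{\varepsilon d}$.*
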